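# The Minimax Regret of Multi-Agent Coverage Control with Transient Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents moves on a graph with vertex set $V$ and diameter $D$, each agent covering at most $K$ vertices. The team must learn a Gaussian process reward map, and it pays regret while it travels. Zhang, Ma and Li (2024) bound the approximated regret by $\widetilde O(\sqrt{K|V|\gamma T}+NDK|V|)$, where $\gamma$ is the maximum information gain. We reduce both terms, for every approximation oracle. For exact regret, and under stated size conditions, we prove a lower bound that matches ours in all parameters up to logarithmic factors. The first term becomes $\sqrt{NK\min\{K\gamma,|V|\}T}$. The cost of travel has several regimes, one of which has order $T^{2/5}$. When the oracle's ratio is below one and the prior is nonsingular, we also make the approximated regret bounded uniformly in $T$, and eventually negative.

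**Keywords:** coverage control, Gaussian processes, travel costs, minimax regret

## 1. Introduction

Multi-agent coverage control (MAC) asks a team of mobile sensors to position itself over the most valuable parts of an environment. With a known reward map this is an optimization problem (Cortés et al., 2004). With an unknown map the agents must also learn, and a common model for the map is a Gaussian process (GP).

Prajapat et al. (2022) prove regret bounds in this model when travel is free. Wei et al. (2021, 2026) alternate exploration and coverage phases and compare with locally optimal partitions. The closest work is that of Zhang, Ma and Li (2024), who charge every step of travel and compare with an $\alpha$ fraction of the global optimum. For noise level $\sigma$ and rewards of size $B$, their main theorem bounds the regret of their algorithm MAC-DT by

$$\widetilde O\Big(\underbrace{\sigma\sqrt{K|V|\gamma T}}_{\text{Part I}}+\underbrace{NDKB|V|}_{\text{Part II}}\Big).\tag{1}$$

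Both parts grow polynomially with $|V|$ even for a smooth map, and Part II exceeds the trivial bound $NKBT$ until $T\ge D|V|$. We know of no later improvement of (1), and of no lower bound that accounts for its travel term.

**Our contribution.** We propose multi-agent coverage control with surveying and dwelling (MAC-SD) and prove three results.

- Theorem 1 improves (1) under the same assumptions. Part I shrinks by a factor $\sqrt{\max\{\gamma,|V|/K\}/N}$ whenever this exceeds one. If each agent covers its own position and $K\le D$, Part II falls to $NDKB\gamma$ or less, and often to polynomially less.
- Theorem 2 gives a matching lower bound for exact regret in $N,K,D,|V|,\gamma,\sigma,B$ and $T$. It shows that overlapping footprints create intermediate regimes of order $T^{2/3}$ and $T^{2/5}$.
- Theorem 3 removes the growth in $T$ altogether, for every black-box oracle with $\alpha<1$ and every nonsingular prior.

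**Other related works.** Graph bandits are the case $K=1$. Zhang, Johansson and Li (2023) treat one agent, and Paschalidis et al. (2024) treat several, with a travel term $\widetilde O(ND|V|)$. Sandberg et al. (2025) study combinatorial GP bandits in which travel is free and every selected arm is observed. Switching budgets produce phase transitions in stochastic bandits (Simchi-Levi and Xu, 2019), and switching costs produce $T^{2/3}$ rates against adversaries (Dekel et al., 2014; Dong and Tan, 2024). For a fixed prior, Atsidakou et al. (2023) obtain polylogarithmic Bayes regret with exact maximization and no travel.

Several of our tools are borrowed. Ending an episode when enough information has accumulated comes from Abbasi-Yadkori et al. (2011) and Desautels et al. (2014); see also Calandriello et al. (2022). Maximum-variance exploration appears in Srinivas et al. (2010) and, for coverage, in Wei et al. (2021). Acting on the best of several posterior draws goes back to Asmuth et al. (2009). The exchangeability of the true map and a draw is used by Russo and Van Roy (2014) and, with approximation oracles, by Wen et al. (2015). Confidence bounds for whole sets follow Combes et al. (2015). Theorem 3 adapts the one-coordinate conditioning of isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006).

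## 2. Problem Setup and Preliminaries

### 2.1 Multi-agent Coverage Control

We use the model of Zhang, Ma and Li (2024). The environment is a strongly connected directed graph on $V$ whose diameter is at most the integer $D\ge1$. In each step, each of the $N$ agents stays put or follows one edge. At vertex $v$, agent $i$ covers a nonempty *footprint* $s_i(v)\subseteq V$ with $|s_i(v)|\le K$. It may sample one vertex of this footprint and observe that vertex's reward plus $\mathcal N(0,\sigma^2)$ noise. The noise is independent across agents and steps.

The reward map is $w:V\to\mathbb R$, and $w(S)=\sum_{v\in S}w(v)$. A configuration $x\in V^N$ covers $s(x)=\bigcup_i s_i(x_i)$. We write $\mathrm{OPT}(w)=\max_x w(s(x))$, and $s_t$ for the set covered at time $t$.

**Definition 1.** An *$\alpha$-approximated oracle* is a measurable function $\texttt{Oracle}$ from nonnegative maps to configurations whose value $F(u):=u(s(\texttt{Oracle}(u)))$ satisfies $F(u)\ge\alpha\,\mathrm{OPT}(u)$. We set $F(u)=-\infty$ if $u$ has a negative entry.

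Define

$$R^\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}(w)-w(s_t)\big),\qquad \bar R(T)=\sum_{t=1}^T\big(F(w)-w(s_t)\big)^+ .$$

The exact regret is $R(T)=R^1(T)$. For $w\ge0$ we have $R^\alpha(T)\le\bar R(T)$, and we bound the larger quantity.

### 2.2 Gaussian Processes

The map is drawn from a known prior $\mathcal{GP}(\mu,\kappa)$. Posteriors are Gaussian, and their covariances depend only on where the samples were taken. If the current covariance is $\kappa'$, the *gain* of a list $z$ of sample locations is $\frac12\log\det(I+\sigma^{-2}\kappa'(z,z))$. Gains of consecutive lists add up. Let $\gamma_n$ be the largest gain, under the prior, of a list of $n$ vertices with repetitions allowed. Throughout, $\gamma\ge\max\{1,\gamma_{NT}\}$ is a known number.

Fix $B\ge\max_v\sqrt{\kappa(v,v)}$. For a list of $NT$ vertices, $\kappa(z,z)$ has rank at most $|V|$ and trace at most $NTB^2$, so

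$$\gamma_{NT}\le\tfrac12|V|\log(1+NTB^2/\sigma^2).\tag{2}$$

Zhang, Ma and Li assume $w\ge0$, and the factor $B$ in (1) is their high-probability upper bound on $w$. Since a Gaussian variable can be negative, we make this precise through the event $\Omega_B=\{w\in[0,B]^V\}$. A statement holds *with confidence $1-\delta$* if the probability that $\Omega_B$ occurs and the statement fails is at most $\delta$.

## 3. Algorithm Design

MAC-SD has two parameters: a survey accuracy $\varepsilon\in(0,B]$ and a dwell time $\ell=hK$, where $h$ is a positive integer.

**Survey.** The agents first scatter and reduce every posterior standard deviation to $\varepsilon$. Coverage is poor during the survey, but reaching a site costs the travel of only one agent.

**Destination Selection.** Each episode calls the oracle on several posterior draws and keeps the draw of highest value. The error of a draw can cancel over a covered set, whereas vertexwise confidence bonuses always add up.

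**Sweeps.** At the destination, each covered vertex is assigned to one agent that covers it. A *sweep* is a block of $K$ steps in which every covered vertex is sampled exactly once.

**Dwelling.** The team leaves only after it has stayed $\ell$ steps and has also gained a constant amount of information.

> **Algorithm 1 (MAC-SD).** Input: $T,\delta,\gamma,\varepsilon,\ell=hK$. Set $J=\lceil6\gamma/\delta\rceil$.
>
> 1. If $\varepsilon<B$, set $M=N\lceil3\gamma/N\rceil$ and $q=\lceil3\sigma^2\gamma/(M\varepsilon^2)\rceil$. Choose $M$ sites in turn, each maximizing the posterior variance given $q$ samples at every earlier site. Run $M/N$ rounds, in each of which every agent takes $D$ steps to reach its next site and then samples it $q$ times.
> 2. For episodes $e=1,2,\dots$, until time $T$:
>    - Draw $J$ independent maps from the posterior. Let $\tilde w_e$ be one that maximizes $F$.
>    - Use exactly $D$ steps, without sampling, to move to $\texttt{Oracle}(\tilde w_e)$. If $F(\tilde w_e)=-\infty$, move to a fixed default configuration. Call the covered set $S_e$.
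>    - Sweep $S_e$ until at least $h$ sweeps are complete and the samples of this episode have gain at least $\log2$.

**Remark 1 (unknown horizon).** Restart the algorithm from the prior on blocks of length $2^b$, $b=0,1,\dots$, with confidence parameter $\delta/2^{b+2}$ and $\gamma=\max\{1,\gamma_{N2^b}\}$. The samples and destinations of a block do not depend on its starting positions, so Theorem 1 applies to each block. The terms of $\bar R$ are nonnegative, so an unfinished block is also covered. Hence, with confidence $1-\delta/2$, the bounds below hold for all $T$ at once, with $\delta$ replaced by $\delta/(4T)$ and an extra factor $1+\log_2T$.

## 4. Main Result

Let $\nu=|V|/K$ and $\rho=\sigma/B$. Define

$$\Lambda=\min\Big\{NT,\ \ ND\gamma,\ \ \sqrt{ND\nu T},\ \ D\gamma+\gamma^{1/3}(\rho NT)^{2/3},\ \ D\gamma+\gamma^{1/5}(\rho ND\nu T)^{2/5}\Big\},$$

$$\mathcal R=\min\Big\{NKBT,\ \ \underbrace{\sigma K\sqrt{N\min\{\gamma,\nu\}\,T}}_{\text{Part I}}+\underbrace{KB\,(ND+\Lambda)}_{\text{Part II}}\Big\}.$$

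Below, $c$ and $C$ denote positive absolute constants, and $\beta=2\sqrt{\log(18\gamma J|V|/\delta)}$.

**Theorem 1 (upper bound).** For every prior, every $\alpha$-approximated oracle and every $\delta\in(0,1)$, each of the following holds with confidence $1-\delta$.

(a) With $(\varepsilon,\ell)=(B,K)$,

$$R^\alpha(T)\le\bar R(T)\le5\beta\sigma\sqrt{KT\min\{|V|\gamma,\ NK\gamma,\ N|V|\log 3T\}}+3NDKB\gamma+2\beta KB\min\{|V|,3NK\gamma\}.$$

(b) Suppose that $K\le D$ and that $v\in s_i(v)$ for all $i,v$. With the parameters given in Appendix B,

$$R^\alpha(T)\le\bar R(T)\le C\beta\sqrt{\log 3T}\;\mathcal R .$$

**Theorem 2 (lower bound).** Let $\lambda=\log\big(NT|V|(1+B/\sigma)\big)$, and suppose that

$$D\ge2,\qquad K\ge C\log|V|,\qquad |V|\ge C(NK+D),\qquad C\lambda\le\gamma\le|V|.$$

Then there is an instance with these parameters, satisfying $v\in s_i(v)$, $\gamma_{NT}\le\gamma$ and $\mathbb P(\Omega_B)\ge1-(NT|V|)^{-7}$, on which every algorithm has

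$$\mathbb P\big(\Omega_B\text{ and }R(T)\ge c\,\mathcal R/\lambda^2\big)\ge0.01 .$$

**Remark 2.** By (2), Theorem 1(a) is never worse than (1) beyond logarithmic factors. Where Theorems 1(b) and 2 both apply, the minimax exact regret is $\widetilde\Theta(\mathcal R)$.

The last entry of $\Lambda$ equals $D\gamma+(\rho\sqrt{N\nu T})^{4/5}(\gamma D^2/\rho^2)^{1/5}$. Therefore

$$\mathcal R\le2\sigma\sqrt{NK|V|T}+KB\big(ND+D\gamma+D^2\gamma/\rho^2\big).$$

In this form the travel term contains no product of $N$ with $|V|$ or $\gamma$.

As an example, take $\sigma=B=1$ and $K=\Theta(\log|V|)\le D$, with $N$ and $\gamma$ within logarithmic factors of $|V|$. Per agent, (1) gives $\sqrt T+D|V|$. The minimax regret per agent is, up to logarithms:

| Horizon | $T\le D$ | $D\le T\le D^{3/2}$ | $D^{3/2}\le T\le D^4$ | $T\ge D^4$ |
|---|---|---|---|---|
| Regret per agent | $T$ | $D$ | $(DT)^{2/5}$ | $\sqrt T$ |

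Theorem 2 concerns $\alpha=1$. For $\alpha<1$ one can do better.

**Theorem 3 (bounded approximated regret).** Let $0<\alpha<1$, and suppose that $\varsigma^2:=\min_v\mathrm{Var}\big(w(v)\mid w(v'),\,v'\ne v\big)>0$. Put $\eta=\alpha(1-\alpha)\varsigma\delta/(2|V|)$. For every $\alpha$-approximated oracle, the variant of MAC-SD in Appendix D satisfies, with confidence $1-\delta$,

$$R^\alpha(T)\le\frac\eta2\,(T_1-T)\quad\text{for all }T,\qquad\text{where}\quad T_1=\widetilde O\Big(\frac{\sigma^2NK|V|}{\eta^2}+\frac{NDKB|V|}{\eta}\Big)$$

does not depend on $T$. The variant replaces each oracle call by $O(|V|B/\eta)$ calls.

### 4.1 Proof Sketches

**Regret Decomposition.** We split $\bar R(T)$ into the survey, the destination switches and the sweeps. The last two correspond to the decomposition of Zhang, Ma and Li. On $\Omega_B$, any single step costs at most $NKB$.

Let $\sigma_e(v)$ and $\sigma_e(S)$ be the posterior standard deviations of $w(v)$ and $w(S)$ at the start of episode $e$. Let $O_e=\bigcup_{e'<e}S_{e'}$ and $\xi_e=\tilde w_e-w$.

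**Lemma 1 (clean event).** With probability at least $1-\delta$, every episode satisfies

$$F(\tilde w_e)\ge F(w),\qquad \xi_e(v)\le\beta\sigma_e(v)\ \text{ for all }v,\qquad \xi_e(S)\le\beta\sqrt N\sigma_e(S)\ \text{ for }S\in\{S_e,\,S_e\cap O_e\}.$$

**Bound the survey.** Set $\mathrm{Sur}(B)=0$, and $\mathrm{Sur}(\varepsilon)=KB\,(2ND+6D\gamma+3\gamma\sigma^2/\varepsilon^2)$ for $\varepsilon<B$.

**Lemma 2.** On $\Omega_B$ the survey costs at most $\mathrm{Sur}(\varepsilon)$. Moreover, $\sigma_e(v)\le\varepsilon$ for all $e$ and $v$.

**Bound the destination switches.** A completed episode has gain at least $\log2$ and lasts at least $\ell$ steps. So the number $E$ of episodes that begin by time $T$ satisfies

$$E\le\min\{3\gamma,\ 1+T/\ell\}.\tag{3}$$

Each switch costs at most $H:=NDKB$.

**Bound the sweeps.** Dwelling makes the team act on old information. We charge this loss to the decrease of $\sum_v\sigma_e(v)$, which is at most $\varepsilon|V|$ over the whole run. A more accurate survey therefore permits longer dwelling and fewer switches. Balancing these costs gives the exponent $2/5$.

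**Lemma 3.** Let $W=\min\{NKT,\ \ell|V|,\ 3\ell NK\gamma\}$. On $\Omega_B$ and the clean event, the sweeps cost at most

$$5\beta\sigma\sqrt{KT\min\{|V|\gamma,\ NK\gamma,\ N|V|\log3T\}}+2\beta\varepsilon W.$$

**The lower bound.** We group the agents into squads whose footprints fit together only when the whole squad stands at one station. To examine another station, a squad must either travel there together or send scouts and pay for the resulting overlaps. An expander makes this payment proportional to the number of scouts.

**Bounded approximated regret.** As a function of one coordinate of $w$, the value of a covered set has slope $0$ or $1$. The benchmark has slope $\alpha$ on the vertices of the optimum. A list of oracle outputs therefore rarely just ties the benchmark, and it usually wins by a margin $\eta$.

## 5. Conclusion and Future Works

We have determined the minimax regret of MAC with transient behavior up to logarithmic factors, in the range where Theorems 1(b) and 2 both apply. We have also shown that for $\alpha<1$ and a nonsingular prior the approximated regret need not grow.

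The results have limits. The lower bound uses a directed graph and agent-dependent footprints that are not balls, so identical discs on a grid may allow smaller regret. MAC-SD is centralized and makes $O(\gamma^2/\delta)$ oracle calls, against $O(|V|\log T)$ for MAC-DT. The constant in Theorem 3 is large for nearly singular kernels. Improving any of these is left open.

## Appendix

**Notations.** We write $a\gtrsim b$ for $a\ge cb$ with an absolute constant $c>0$. The standard normal density is $\phi$ and its upper tail is $\bar\Phi$. Lemmas 7 and 8 are stated in Appendix E.

## A. Proof of Lemmas 1, 2 and 3

**Proof of Lemma 1.** Condition on the history at the start of episode $e$, which determines $O_e$. The map $w$ and the $J$ draws are then independent with the same Gaussian law. By symmetry, $F(w)$ strictly exceeds the values of all the draws with probability at most $1/(J+1)$.

For each draw $\tilde w$, the difference $\tilde w-w$ is centered Gaussian with twice the posterior covariance. Put $Z=18\gamma J/\delta$, so that $\exp(-\beta^2/4)=1/(|V|Z)$. The vertex inequality fails for some $v$ with probability at most $1/Z$. There are at most $2|V|^N$ sets of the form $s(x)$ or $s(x)\cap O_e$. The set inequality fails for one of them with probability at most $2|V|^N(|V|Z)^{-N}\le2/Z$.

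Sum over the draws and, by (3), over at most $3\gamma$ episodes. The failure probability is at most $3\gamma/J+9\gamma J/Z\le\delta$. ∎

**Proof of Lemma 2.** For $\varepsilon=B$ there is no survey, and $\sigma_e(v)\le B$. Otherwise the survey lasts $M(D+q)/N$ steps, so it costs at most $KBM(D+q)$. This is at most $\mathrm{Sur}(\varepsilon)$ because $M\le N+3\gamma$ and $Mq\le M+3\gamma\sigma^2/\varepsilon^2$.

If an episode begins by time $T$, the survey took at most $NT$ samples and has gain at most $\gamma$. Let $s^2$ be the largest variance after the survey. Variances only decrease, so each site had variance at least $s^2$ when it was chosen. Hence $\frac M2\log(1+qs^2/\sigma^2)\le\gamma$. Since $2\gamma/M\le2/3$,

$$qs^2/\sigma^2\le\exp(2\gamma/M)-1\le3\gamma/M,$$

and so $s\le\varepsilon$. ∎

**Proof of Lemma 3.** We have $F(w)\le F(\tilde w_e)=\tilde w_e(S_e)$. So each sweep step of episode $e$ costs at most $\Delta_e:=\xi_e(S_e)^+$.

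Number the sweeps consecutively across episodes. Only the last can be incomplete, and at most $T/K$ are complete. For a complete sweep $j$, let $S^j$ be the covered set and $\sigma^j(v)$ the posterior standard deviation after the sweep. Let $n_j(v)$ count the sweeps among $1,\dots,j$ that cover $v$. Put

$$a_j=\sum_{v\in S^j}\sigma^j(v),\qquad b_j=\sigma\Big(N\sum_{v\in S^j}\frac1{n_j(v)}\Big)^{1/2}.$$

Lemma 7(b) gives $\sum_j\sum_{v\in S^j}\sigma^j(v)^2\le2\sigma^2\gamma$. Harmonic sums give $\sum_j\sum_{v\in S^j}1/n_j(v)\le|V|\log3T$. By the Cauchy–Schwarz inequality,

$$K\sum_ja_j\le\sigma\sqrt{2K\min\{NK,|V|\}\,\gamma T},\qquad K\sum_jb_j\le\sigma\sqrt{NK|V|T\log3T}.\tag{4}$$

Call a sweep *early* if it is among the first $h$ of its episode, and *late* otherwise.

*Late sweeps.* Let sweep $j$ of episode $e$ be late, complete or not. The episode did not end after sweep $j-1$, so its gain at that point was below $\log2$. Lemma 7(a) and (c) give $\sigma_e(v)\le2\sigma^{j-1}(v)$ and $\sqrt N\sigma_e(S_e)\le2b_{j-1}$. Hence

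$$\Delta_e\le2\beta\min\{a_{j-1},b_{j-1}\}.\tag{5}$$

*Complete early sweeps.* Let $\sigma_{E+1}$ denote the standard deviations at time $T$, and put

$$y_e=\frac1\varepsilon\sum_{v\in S_e}\big(\sigma_e(v)-\sigma_{e+1}(v)\big),\qquad y'_e=|S_e\setminus O_e|.$$

Let $j$ be a complete early sweep of episode $e$. Since $\sigma_{e+1}\le\sigma^j$, the vertex inequalities give

$$\Delta_e\le\beta a_j+\beta\varepsilon y_e.\tag{6}$$

Each $v\in S_e\cap O_e$ was sampled in at least $h$ sweeps before episode $e$, hence in at least $n_j(v)/2$ such sweeps. Use the set inequality and Lemma 7(c) on $S_e\cap O_e$, and the vertex inequalities on $S_e\setminus O_e$. This gives

$$\Delta_e\le\sqrt2\beta b_j+\beta\varepsilon y'_e.\tag{7}$$

By Lemma 2, both $(y_e)$ and $(y'_e)$ take values in $[0,NK]$ and have sum at most $|V|$. Episode $e$ spends $t_e\le\ell$ steps in early sweeps, with $\sum_et_e\le T$ and $E\le3\gamma$. So $\sum_et_ey_e\le W$ and $\sum_et_ey'_e\le W$.

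*An incomplete early sweep* costs at most $\min\{\ell,T\}\cdot\beta\varepsilon\min\{NK,|V|\}\le\beta\varepsilon W$.

Summing (5) with either (6) or (7) bounds the total by

$$\beta K\min\Big\{3\sum_ja_j,\ (2+\sqrt2)\sum_jb_j\Big\}+2\beta\varepsilon W.$$

Now apply (4). ∎

## B. Proof of Theorem 1

By Lemmas 1–3, with confidence $1-\delta$,

$$\bar R(T)\le5\beta\sigma\sqrt{KT\min\{|V|\gamma,NK\gamma,N|V|\log3T\}}+\mathrm{Sur}(\varepsilon)+HE+2\beta\varepsilon W.$$

Taking $(\varepsilon,\ell)=(B,K)$ and using (3) proves (a).

For (b), the first term is at most $5\beta\sqrt{\log3T}$ times Part I of $\mathcal R$, and $\bar R(T)\le NKBT$ on $\Omega_B$. It remains to choose parameters for which

$$P:=\mathrm{Sur}(\varepsilon)+HE+2\varepsilon W\le CKB(ND+\Lambda).$$

We give a choice for each entry of $\Lambda$. The algorithm uses the choice for the smallest entry.

The choice $(B,K)$ gives $P\le3H\gamma+6NK^2B\gamma\le9KB\cdot ND\gamma$, because $K\le D$. This is the second entry.

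Now write $\varepsilon=xB$. The dwell time $\ell=K\lceil T/K\rceil$ gives

$$P\le\mathrm{Sur}(xB)+2H+2KB\cdot xNT.\tag{8}$$

Alternatively, let $\ell_0=\sqrt{HT/(\varepsilon|V|)}$ and $\ell=K\lceil\ell_0/K\rceil$. Then $HE\le H+\sqrt{H\varepsilon|V|T}$. Since $\varepsilon NK^2\le H$, we also have

$$\varepsilon W\le\varepsilon\ell_0|V|+\varepsilon\sqrt{K|V|\cdot NKT}\le2\sqrt{H\varepsilon|V|T}.$$

Thus

$$P\le\mathrm{Sur}(xB)+H+5KB\sqrt{xND\nu T}.\tag{9}$$

With $x=1$ the survey term vanishes, and (8) and (9) give the first and third entries. For $x<1$ the survey term is $KB(2ND+6D\gamma+3\gamma\rho^2/x^2)$. Taking $x=\min\{1,(\gamma\rho^2/(NT))^{1/3}\}$ in (8) gives the fourth entry. Taking $x=\min\{1,(\gamma^2\rho^4/(ND\nu T))^{1/5}\}$ in (9) gives the fifth. ∎

## C. Proof of Theorem 2

### C.1 The instances

Let $r$ be the constant of Lemma 8(a), and put $k=\lfloor K/(r+3)\rfloor$. If $C$ is large enough, then $k\ge64\log|V|$. An instance is specified by integers $m,A,L$ and a real number $n_0\ge0$. With $Q=\lfloor N/m\rfloor$ and $d=QA$, we require

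$$1\le m\le N,\qquad A\ge100,\qquad d\le\gamma/\lambda,\qquad1\le L\le mk,\qquad dL\le|V|/4.\tag{10}$$

*Squads.* Split the agents into $Q$ squads, each of size at least $m$. On each squad place a multigraph from Lemma 8(a). Orient its edges arbitrarily and call them *links*. Choose integers $0\le L_i\le k$ that sum to $L$ over each squad. Take sets $Y_1,\dots,Y_A\subseteq[k]$ from Lemma 8(b).

*Vertices and rewards.* Put $\zeta=4\sqrt\lambda$ and $\epsilon_0=\min\{B,\sigma/\sqrt{n_0}\}/(20\zeta)$, with $\sigma/0=\infty$. The vertex set has the following disjoint parts.

- Stations $p_1,\dots,p_A$ and corridor vertices $c_1,\dots,c_{D-1}$, all of reward $0$.
- For each agent, a private set of $k$ vertices of reward $B$.
- For each link, a copy of $[k]$ whose vertices have reward $B$.
- For each squad $g$ and each $a\le A$, a *patch* $(g,a)$ of $L$ vertices with common reward $w_{g,a}=B/2+\epsilon_0\theta_{g,a}$. The $\theta_{g,a}$ are independent standard normals. The patch is split among the squad, and agent $i$ receives $L_i$ of its vertices.

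These parts use at most $A+D+NK+dL\le|V|$ vertices. Any remaining vertices have reward $0$.

*Edges.* The corridor is the path $c_1\to\dots\to c_{D-1}$. Every other vertex has an edge to $c_1$ and an edge from $c_{D-1}$. The diameter is $D$. All agents are at $c_1$ at time $1$.

*Footprints.* At station $p_a$, agent $i$ of squad $g$ covers $p_a$, its private set and its share of patch $(g,a)$. It also covers $Y_a$ in each link leaving $i$, and $[k]\setminus Y_a$ in each link entering $i$. This is at most $(r+3)k\le K$ vertices. An agent that is not at a station is *away*, and covers only its own position.

Each patch contributes gain at most $\frac12\log(1+NTB^2/\sigma^2)\le\lambda$, so $\gamma_{NT}\le d\lambda\le\gamma$. The event $\Omega'=\{\max_{g,a}|\theta_{g,a}|\le\zeta\}$ implies $\Omega_B$. It fails with probability at most $2d\exp(-8\lambda)\le(NT|V|)^{-7}\le0.01$.

### C.2 The cost of sampling

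Let $u_t$ be the number of agents away at time $t$. Let $x_t$ be the number of links whose two agents are at different stations. Put $U=\sum_tu_t$ and $X=\sum_tx_t$. Let $w_g^\star=\max_aw_{g,a}$. For agent $i$ of squad $g$, let $w_{i,t}=w_{g,a}$ if $i$ is at $p_a$, and $w_{i,t}=0$ if $i$ is away.

Compare with the configuration that puts each squad at its best station, which covers all private and link vertices. On $\Omega_B$, an away agent gives up its private set and collects at most $B$. If a link has its tail at $p_a$ and its head at $p_b$ with $a\ne b$, the stationed agents miss $Y_b\setminus Y_a$, which has at least $k/8$ vertices. Hence, on $\Omega_B$,

$$R(T)\ge\frac{kB}8(U+X)+\sum_g\sum_{t}\sum_{i\in g}L_i\,(w^\star_g-w_{i,t}),\tag{11}$$

and every term is nonnegative. All agents are away during the first $D-1$ steps, so on $\Omega_B$,

$$R(T)\gtrsim KB\min\{NT,ND\}.\tag{12}$$

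Call a patch *heavy* if it receives more than $n_0$ samples. Let $\tau=\max\{D,\min\{mD,n_0\}\}$ and $C_1=8(3r+10)$.

**Lemma 4.** On $\Omega_B$, at most $C_1R(T)/(kB\tau)$ patches are heavy.

*Proof.* During one stay at a vertex outside the corridor, an agent can sample only one patch. Each such stay is preceded by at least $D-1\ge D/2$ steps in the corridor. So at most $2U/D$ patches are sampled at all.

For a second bound, assume $n_0>0$. Say that patch $(g,a)$ is *held* when more than three quarters of squad $g$ stand at $p_a$. More than half of the squad crosses the corridor before its first holding, and again between holdings of different patches. Each such interval contributes at least $mD/4$ to $U$. So at most $4U/(mD)$ patches are ever held.

Now consider a patch $(g,a)$ that is not held at time $t$. Let $Z$ be the set of agents of $g$ at $p_a$. At least $\min\{|Z|,|g|-|Z|\}\ge|Z|/3$ links have exactly one end in $Z$. Summed over all $(g,a)$, the number of such links is at most $ru_t+2x_t$. Only the agents in $Z$ and away agents can sample the patch. Therefore the patches that are never held receive at most $U+3(rU+2X)\le(3r+6)(U+X)$ samples in total.

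The number of heavy patches is thus at most

$$\frac{4U}{mD}+\frac{(3r+6)(U+X)}{n_0}.$$

Together with the first bound, this gives $(3r+10)(U+X)/\tau$. Apply (11). ∎

### C.3 The cost of not sampling

The next lemma is a change-of-measure argument in the style of Auer et al. (2002), adapted to a Gaussian prior.

**Lemma 5.** Every algorithm satisfies $\mathbb P(\Omega_B\text{ and }R(T)\ge R_0)\ge0.01$, where

$$R_0=\min\Big\{\frac{QL\epsilon_0T}{200\zeta},\ \frac{dkB\tau}{100C_1}\Big\}.$$

If $n_0\ge100NT/d$, the second entry can be dropped.

*Proof.* Suppose the claim fails. Then with probability at least $0.98$, $\Omega_B$ holds and $R(T)<R_0$. In that case Lemma 4 shows that at most $d/100$ patches are heavy. If $n_0\ge100NT/d$, this count holds always, since there are at most $NT$ samples.

Put $T_{g,a}=\sum_t\sum_{i\in g}(L_i/L)\mathbf 1\{i\text{ is at }p_a\text{ at time }t\}$. Since $\sum_aT_{g,a}\le T$, each squad has at most one $a$ with $T_{g,a}>T/2$. Let $\mathcal E_{g,a}$ be the event that $(g,a)$ is not heavy and $T_{g,a}\le T/2$. Then

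$$\frac1d\sum_{g,a}\mathbb P(\mathcal E_{g,a})\ge1-0.03-\frac1A\ge0.96.\tag{13}$$

Define $z_0<z_1$ by $\bar\Phi(z_0)=1/(10A)$ and $\bar\Phi(z_1)=1/(20A)$. Then $z_0\ge1$ and $z_1\le\sqrt{2\log(20A)}\le\zeta-1$. For $z\ge1$ we have $\phi(z)/\bar\Phi(z)\le z+1$. Integrating over $[z_0,z_1]$ gives $\log2\le\zeta(z_1-z_0)$, so $z_1-z_0\ge1/(2\zeta)$. A standard normal lies in $[z_1,\zeta]$ with probability at least $1/(20A)-|V|^{-8}\ge1/(25A)$.

Fix $(g,a)$, and let $\theta^z$ be $\theta$ with its $(g,a)$ entry replaced by $z$. Generate the samples of every patch in advance. The event $\mathcal E_{g,a}$ depends on patch $(g,a)$ only through its first $\lfloor n_0\rfloor$ samples. So if $|\theta_{g,a}|\le\zeta$ and $|z|\le\zeta$, Pinsker's inequality gives

$$\mathbb P_{\theta^z}(\mathcal E_{g,a})\ge\mathbb P_\theta(\mathcal E_{g,a})-\zeta\epsilon_0\sqrt{n_0}/\sigma\ge\mathbb P_\theta(\mathcal E_{g,a})-0.05 .$$

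Let $\mathcal B_{g,a}=\Omega'\cap\{\theta_{g,b}\le z_0\text{ for all }b\ne a\}$, which has probability at least $0.89$. Let $\mathcal M_{g,a}=\mathcal E_{g,a}\cap\mathcal B_{g,a}\cap\{\theta_{g,a}\ge z_1\}$. If $z$ is an independent standard normal, then $\theta^z$ has the law of $\theta$. Restricting to $\theta\in\mathcal B_{g,a}$ and $z\in[z_1,\zeta]$ gives

$$\mathbb P(\mathcal M_{g,a})\ge\frac1{25A}\,\mathbb E\Big[\mathbf 1_{\mathcal B_{g,a}}\big(\mathbb P_\theta(\mathcal E_{g,a})-0.05\big)^+\Big]\ge\frac{\mathbb P(\mathcal E_{g,a})-0.16}{25A}.$$

For a fixed squad $g$, the events $\mathcal M_{g,a}$ are disjoint. Say that $g$ *misses* if one of them occurs. By (13), the expected fraction of squads that miss is at least $0.8/25=0.032$. So with probability at least $0.012$, at least $0.02Q$ squads miss.

In that case $\Omega_B$ holds, and each squad that misses contributes at least $\epsilon_0(z_1-z_0)LT/2\ge L\epsilon_0T/(4\zeta)$ to (11). Thus $R(T)\ge R_0$, a contradiction. ∎

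### C.4 Choice of parameters

Let $\gamma'=\gamma/(4\lambda)$, so that $\gamma'\le|V|/4$. Take any reals $\bar d\le\gamma'$ and $\bar m\in[1,N]$ with $\bar d\bar m\ge200N$. Set

$$m=\lceil\bar m\rceil,\qquad A=\lfloor\bar d/Q\rfloor,\qquad L=\min\{mk,\lfloor|V|/(4\bar d)\rfloor\}.$$

Then $N/(4\bar m)\le Q\le N/\bar m$, $\ \bar d/2\le d\le\bar d$ and $L\gtrsim K\min\{\bar m,\nu/\bar d\}$, and (10) holds. So in Lemma 5,

$$R_0\gtrsim KB\min\Big\{\frac{NT}\lambda\min\Big\{1,\frac\nu{\bar d\bar m}\Big\}\min\Big\{1,\frac\rho{\sqrt{n_0}}\Big\},\ \ \bar d\max\{D,\min\{\bar mD,n_0\}\}\Big\}.\tag{14}$$

*Part I.* Take $\bar d=\min\{\gamma',\nu\}$, $\bar m=\max\{1,200N/\bar d\}$ and $n_0=200NT/\bar d$. The hypotheses give $\bar d\ge200$ and $\bar d\bar m\le\nu$. The second entry of (14) can be dropped, so

$$R_0\gtrsim\lambda^{-3/2}\min\Big\{NKBT,\ \sigma K\sqrt{N\min\{\gamma,\nu\}T}\Big\}.\tag{15}$$

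*Part II.* Put $\Lambda'=\Lambda/(8\lambda)$. If $\Lambda'<200ND$, then (12) gives $R(T)\gtrsim KB\Lambda'$ on the instance just constructed.

Otherwise take $\bar d=\min\{\gamma',\Lambda'/D\}$ and $\bar m=\Lambda'/(D\bar d)$. This choice is admissible, because $\Lambda'\le ND\gamma'$ and $\bar d\bar m=\Lambda'/D\ge200N$. The first and third entries of $\Lambda$ give

$$NT\min\{1,D\nu/\Lambda'\}\ge\Lambda'.\tag{16}$$

If $\Lambda'\le D\gamma'$, take $n_0=0$. The second entry of (14) is then $\Lambda'$, and the first is at least $\Lambda'/\lambda$ by (16).

If $\Lambda'>D\gamma'$, take $n_0=\bar mD=\Lambda'/\gamma'$. The second entry of (14) is again $\Lambda'$. The last two entries of $\Lambda$ give

$$2\Lambda'\le D\gamma'+\min\big\{\gamma'^{1/3}(\rho NT)^{2/3},\ \gamma'^{1/5}(\rho ND\nu T)^{2/5}\big\}.$$

So this minimum is at least $\Lambda'$, which rearranges to

$$NT\min\{1,D\nu/\Lambda'\}\cdot\rho\sqrt{\gamma'/\Lambda'}\ge\Lambda'.$$

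Together with (16), this shows that the first entry of (14) is at least $\Lambda'/\lambda$.

In every case some instance forces regret $\gtrsim KB\Lambda/\lambda^2$. Finally, $\mathcal R$ is at most the sum of $KB\Lambda$, $KB\min\{NT,ND\}$ and the minimum in (15). The instance for the largest of these three terms proves the theorem. ∎

## D. Proof of Theorem 3

Define $\texttt{Oracle}^+$ as follows. Given $u\ge0$, call $\texttt{Oracle}$ on $u$ and on every map obtained by replacing one entry of $u$ with a point of the grid $\{0,\eta,2\eta,\dots\}\cap[0,B]$. Return the output with the highest value under $u$, and call this value $F^+(u)$. Then $\texttt{Oracle}^+$ is again an $\alpha$-approximated oracle.

**Lemma 6.** With confidence $1-\delta/2$, $\ F^+(w)\ge\alpha\,\mathrm{OPT}(w)+\eta$.

*Proof.* Fix a vertex $v$ that some configuration covers. Condition on the other entries of $w$, which we may assume are nonnegative. Let $w^y$ be the map with these entries and with value $y$ at $v$.

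The outputs $\texttt{Oracle}(w^{y'})$, for $y'$ in the grid, do not depend on $w(v)$. Their best value under $w^y$ has the form $\psi(y)=\max\{a,\,y+b\}$, with constants $a,b\in[-\infty,\infty)$. The best value of any configuration that covers $v$ has the form $y+b^\star$.

For $y\in[0,B]$, let $y'$ be the largest grid point not above $y$. Then

$$\psi(y)\ge\psi(y')\ge\alpha(y'+b^\star)\ge\alpha(y+b^\star)-\eta .$$

Suppose that $\Omega_B$ holds, that an optimal configuration covers $v$, and that $F^+(w)<\alpha\,\mathrm{OPT}(w)+\eta$. Since $F^+(w)\ge\psi(w(v))$, the number $y=w(v)$ satisfies $|\psi(y)-\alpha(y+b^\star)|\le\eta$. The two affine pieces of this difference have slopes $-\alpha$ and $1-\alpha$. So $w(v)$ lies in a fixed set of length at most $2\eta/\alpha+2\eta/(1-\alpha)$.

The conditional density of $w(v)$ is at most $1/(\sqrt{2\pi}\varsigma)$. This event therefore has probability at most $\eta/(\alpha(1-\alpha)\varsigma)=\delta/(2|V|)$. An optimal configuration covers at least one vertex, so a union bound over $v$ finishes the proof. ∎

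Run the restarted algorithm of Remark 1 with $\texttt{Oracle}^+$ and $(\varepsilon,\ell)=(B,K)$. Put

$$T_0=\frac{\sigma^2NK|V|}{\eta^2}+\frac{NDKB|V|}\eta,\qquad\lambda_T=\log\frac{3NT|V|(1+B/\sigma)}\delta .$$

Theorem 1(a), inequality (2) and Lemma 6 show that, with confidence $1-\delta$, for all $T$,

$$R^\alpha(T)+\eta T\le\sum_{t\le T}\big(F^+(w)-w(s_t)\big)^+\le C\lambda_T^2\,\eta\big(\sqrt{T_0T}+T_0\big).$$

Let $T_1=C'T_0\lambda_{T_0}^4$ for a large absolute constant $C'$. The right side increases with $T$ and is at most $\eta T/2$ for $T\ge T_1$. It is therefore at most $\eta(T_1+T)/2$ for every $T$, which proves the theorem. ∎

## E. Auxiliaries

The facts in this section are standard. Lemma 7(a) is as in Desautels et al. (2014).

**Lemma 7.** Let a list $z$ of gain $\Gamma$ update the covariance $\kappa'$ to $\kappa''$, and let $S\subseteq V$.

(a) The standard deviation of $w(S)$ under $\kappa'$ is at most $\exp(\Gamma)$ times that under $\kappa''$.

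(b) If $z$ lists each vertex of $S$ once, then $\sum_{v\in S}\kappa''(v,v)\le2\sigma^2\Gamma$.

(c) If each $v\in S$ has been sampled at least $n(v)\ge1$ times, then the posterior variance of $w(S)$ is at most $\sigma^2\sum_{v\in S}1/n(v)$.

*Proof.* Covariances depend only on the sample locations, so we may treat the locations as fixed.

(a) The claim is trivial if the first standard deviation is zero. Otherwise the logarithm of the ratio is the mutual information between $w(S)$ and the new samples. By data processing it is at most $\Gamma$.

(b) If $\sigma^{-2}\kappa'(z,z)$ has eigenvalues $\omega_i$, then $\kappa''(z,z)$ has eigenvalues $\sigma^2\omega_i/(1+\omega_i)\le\sigma^2\log(1+\omega_i)$. Sum over $i$.

(c) The sum of the vertexwise sample means has mean squared error at most the stated quantity. The posterior mean does no worse, and its mean squared error is the posterior variance. ∎

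**Lemma 8.** (a) There is an absolute constant $r$ such that, for every $n\ge1$, some multigraph on $n$ vertices has degrees at most $r$ and at least $\min\{|Z|,n-|Z|\}$ edges leaving every vertex set $Z$.

(b) If $k\ge64\log A$, there are $Y_1,\dots,Y_A\subseteq[k]$ with $|Y_b\setminus Y_a|\ge k/8$ for all $a\ne b$.

*Proof.* (a) Bollobás (1988) shows that, for some $c_0>0$ and all large $n$, there is a 4-regular graph on $n$ vertices with at least $c_0|Z|$ edges leaving each $Z$ with $|Z|\le n/2$. Repeat each edge $\lceil1/c_0\rceil$ times. For the finitely many remaining $n$, use complete graphs.

(b) Choose the sets independently and uniformly. Each $|Y_b\setminus Y_a|$ is $\mathrm{Bin}(k,1/4)$. By Hoeffding's inequality it is below $k/8$ with probability at most $\exp(-k/32)\le A^{-2}$. There are fewer than $A^2$ ordered pairs. ∎
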